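# How Many Bits of the Auxiliary Table Are Needed? A Constant-Factor Minimax Frontier for Treatment Effects with Discrete Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst holds $n$ complete records with binary treatment, binary outcome, and a covariate with $d$ categories. A registry holds $m$ independent treatment–covariate records from the same population, or the exact treatment–covariate table. Propensities lie in $[\epsilon,1-\epsilon]$ for a public $\epsilon\le 1/4$. The parties share a random seed and may exchange $B$ bits. We determine the minimax squared-error risk for the population treatment contrast up to numerical constants, jointly in $n,m,d,\epsilon,B$, both for a one-way release by the registry and for unrestricted dialogue. With the exact table, a release permits consistency if and only if $n\epsilon\to\infty$ and $d=o\{n\epsilon(\log(e+n\epsilon)+B)\}$. Dialogue multiplies the value of a bit by $(d/n)/\log(1+d/n)$, so it gives no gain in order when $d\le n$. With finite $m$, the logarithmic factor in the pooled-data rate splits in two, and a short message can increase the number of auxiliary records required.

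## 1 Introduction

Records without outcomes can make a treatment effect estimable when the covariate has too many categories for the complete sample alone. The source paper [S] quantifies this. With $n$ complete records and $m$ auxiliary treatment–covariate records in one place, the minimax risk has order

$$
\min\Big\{1,\ \frac1{n\epsilon}+\Big[\frac{d}{(n+m)\epsilon\log(e+n\epsilon)}\Big]^2\Big\}.\tag{1}
$$

The auxiliary table matters when it is large, and it is often kept by someone other than the analyst. We ask how much of it has to be handed over.

The logarithm in (1) gives this question its particular form. The logarithm multiplies the auxiliary sample size, but its argument is the number $S=n\epsilon$ of rare-arm *outcomes*. If only part of the table reaches the analyst, fewer outcomes can be matched with it. Compression may therefore reduce the value of each auxiliary record as well as add variance. Detecting this effect requires bounds with no logarithmic slack.

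Theorem 1 gives such bounds. Let $k$ be the effective number of cells that $B$ bits can cover. It is $\min\{d,1+B\}$ for a release, and it is larger for a dialogue (Definition 2). Put $L=\log(e+d/k)$ and $w=L+d/S$. The minimax risk has order

$$
\min\Big\{1,\ \frac1S+\frac{d^2}{S^2w(w+k)}+\Big[\frac{d}{\epsilon\{nL+(n+m)\log(e+k/w)\}}\Big]^2\Big\},
$$

with constants independent of all five indices. Three consequences follow.

- **The consistency threshold.** When the registry knows the table, a $B$-bit release moves the threshold for $d$ from $S\log S$ to $S(\log S+B)$.
- **The split logarithm.** The analyst's records gain the factor $\log(e+d/k)$, and the auxiliary records gain only $\log(e+k/w)$. At fixed overlap and $d=n^2$, a release of $n\log n$ bits gives consistency exactly when $m\gg n^2/\log\log n$. Pooled data need only $m\gg n^2/\log n$.
- **The value of dialogue.** For $d\le n$, no number of rounds improves on a release. For $d=n^2$, fixed overlap, and the exact table, dialogue lowers the requirement for consistency from $B\gg n$ to $B\gg\log n$.

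Sections 2 and 3 cover earlier work and the experiment. Sections 4–6 give the frontier, an attaining protocol, and resource criteria. Section 7 discusses limitations. All proofs are in the appendices.

## 2 Related work

The discrete model is that of Zeng et al. [2024], who proved a supervised lower bound of order $1/n+d^2/(n\log n)^2$ for fixed overlap and $d\lesssim n\log n$. Tan and Syrgkanis [2026] report a matching estimator. The closest result is (1), proved in [S, Theorem 1], which credits the fixed-overlap case to an earlier CausalSmith working paper. These results assume pooled data. Theorem 1 contains (1) as its large-$B$ endpoint.

Reciprocal approximation for weighted outcome functionals appears in Ma et al. [2022], following the approximation and moment-matching methods of Jiao et al. [2015] and Wu and Yang [2016]. We use a band-limited kernel in place of Chebyshev polynomials. This choice is related to deconvolution kernels [Stefanski and Carroll, 1990] and smoothed Good–Toulmin estimators [Orlitsky et al., 2016]. Our testing priors borrow from [S] the use of affine arm masses and a normalizing reservoir cell. They need a stronger property than the total-variation bound used there: the hidden sign must be nearly unpredictable at *every* count value, since a registry could spend its bits on the rare informative counts.

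Random subsampling and rounding are standard ways to communicate an inner product. See Kremer et al. [1999], and Gopalan et al. [2025] for general two-party expectations. Zhang et al. [2013] and Braverman et al. [2016] prove communication lower bounds for parametric estimation. In our problem the analyst can remove part of the bias alone, and the registry's weights must themselves be estimated. These two features produce the two logarithms.

The interactive lower bound builds on the symmetric data-processing method of Hadar et al. [2019] and Liu [2021], who bound the information available for testing against independence. Our reference law is only conditionally independent. It has the hidden-switch structure used for set disjointness [Razborov, 1992; Bar-Yossef et al., 2004], with unbalanced densities as in lopsided disjointness [Pătraşcu, 2011]. Gap problems have been composed with disjointness before [Woodruff and Zhang, 2012; Diakonikolas et al., 2025]. Lemma 6 proves the version needed here, jointly in the correlation and both densities.

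## 3 Experiment, target, and protocols

Logarithms are natural unless marked. The symbols $\lesssim$ and $\asymp$ hide numerical constants only. The public indices are integers $n\ge1$, $d\ge2$, $B\ge0$, a size $m\in\{0,1,\dots,\infty\}$, and $\epsilon\in(0,1/4]$.

For a law $P$ of $(X,A,Y)$ on $\{1,\dots,d\}\times\{0,1\}^2$, write

$$
p_j=P(X=j),\qquad s_{aj}=P(X=j,A=a),\qquad \mu_{aj}=P(Y=1\mid X=j,A=a),
$$

with $\mu_{aj}=0$ on null cells. The model $\mathcal M_{d,\epsilon}$ consists of the laws with $s_{aj}\ge\epsilon p_j$ for all $a,j$. The target is

$$
\tau(P)=\psi_1-\psi_0,\qquad \psi_a=\sum_jp_j\mu_{aj}.
$$

It is the average treatment effect under consistency and conditional exchangeability [S, Lemma 1].

The analyst observes $n$ independent draws from $P$. The registry independently observes $m$ draws from the marginal $P_{XA}$. When $m=\infty$, the registry observes $P_{XA}$ itself.

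**Definition 1 (Protocols and risks).** The parties share a seed independent of the data. Given the seed, a *dialogue* is a binary tree of depth at most $B$. At each internal node, a designated party sends one bit, computed measurably from its own input and the seed. A *release* is a dialogue in which only the registry speaks. The analyst computes $\hat\tau$ from its records, the transcript, and the seed. The risks $R_\to$ and $R_\leftrightarrow$ are

$$
\inf\ \sup_{P\in\mathcal M_{d,\epsilon}}E(\hat\tau-\tau(P))^2,
$$

with the infimum over releases and over dialogues, respectively.

Private randomization is covered by including it in the seed. Both risks are nonincreasing in $m$, including at $m=\infty$, because the registry can discard or simulate records.

## 4 Minimax precision with three budgets

**Definition 2 (Numerical rate).** Put $S=n\epsilon$, $N=n+m$, and $\ell=\log(e+S)$. The price of a cell is

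$$
h_\to=1,\qquad h_\leftrightarrow=\frac nd\log\Big(1+\frac dn\Big).
$$

For either value of $h$, define

$$
k=\min\{d,1+B/h\},\qquad L=\log(e+d/k),\qquad w=L+d/S,
$$

$$
G=\frac kw,\qquad \Lambda=\log(e+G),\qquad x=\frac d{Sw},\qquad z=\frac d{\epsilon(nL+N\Lambda)},
$$

with $z=0$ when $m=\infty$. The rate is

$$
r=\min\Big\{1,\ \frac1S+\frac{x^2}{1+G}+z^2\Big\}.
$$

Here $x\le1$ is the order of the bias left by the analyst's own estimate in the protocol below. The message divides the squared bias by about $G$.

**Theorem 1 (Uniform frontier).** There are numerical constants $0<c\le C<\infty$ such that, for all allowed $n,m,d,\epsilon,B$,

$$
c\,r_\to\le R_\to\le C\,r_\to,\qquad c\,r_\leftrightarrow\le R_\leftrightarrow\le C\,r_\leftrightarrow .
$$

Algorithm 1 attains both upper bounds. Its dialogue version uses at most one message in each direction, while the lower bound allows any number of rounds.

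**Proposition 1 (Benchmark recovery).**

1. In either mode, if $B\ge hd$, the risk has the pooled-data order (1).
2. If $d\le n$, then $R_\to\asymp R_\leftrightarrow$ for all $m,\epsilon,B$.

For part 2, a lower bound must explain why the analyst cannot simply ask about its few records in the most sparsely sampled cells. The reason is that a singleton from such a cell looks like a singleton from a cell of mass about $1/n$. Finding the relevant records is a set-intersection problem.

## 5 An attaining protocol

Fix a smooth, even probability density $\chi$ supported on $[-1,1]$. For $t\ge0$, define

$$
\Psi_t(y)=\int e^{t\xi^2}\cos(2\xi y)\chi(\xi)\,d\xi,\qquad \Phi(y)=\Psi_0(\sqrt y),\qquad f_t(i)=E\,\Psi_t\big(\sqrt{t\Gamma_i}\big),
$$

where $\Gamma_i$ is gamma distributed with shape $i+\frac12$ and unit scale. Lemma 1 shows that $f_t$, applied to a Poisson count with mean $\kappa$, is unbiased for $\Phi(t\kappa)$. The function $\Phi$ equals one at zero and decays quickly.

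**Algorithm 1.** The numerical constants $c_1\in(0,1)$ and $G_0\ge2$ are fixed in Lemma 4. If $m=\infty$, the registry first simulates a finite sample large enough that $r$ at most doubles.

1. The protocol *communicates* if $G\ge G_0$, $m\ge n$, and $m\Lambda\ge nL$. In that case set
$$t_0=L/8,\qquad t_1=t_0n/m,\qquad t_2=\Lambda/8.$$
Otherwise it is *silent*, with $t_0=\frac18\log(e+d)$.

2. Put $u=n/2$ and $v=m/2$. The analyst and the registry keep prefixes of their samples with independent lengths $\mathrm{Poi}(u)$ and $\mathrm{Poi}(v)$. A prefix that would exceed its sample is replaced by the empty prefix. In arm $a$ and cell $j$, let $K_{aj}$ and $Z_{aj}$ be the analyst's record and success counts, and let $M_{aj}$ be the registry's count.

3. With $0/0=0$, the analyst computes
$$
T_a=\sum_j\Big[\frac{Z_{aj}}u+\frac{K_{1-a,j}}u\,\frac{Z_{aj}}{K_{aj}}\{1-f_{t_0}(K_{aj})\}\Big].
$$
A silent protocol outputs $T_1-T_0$ clipped to $[-1,1]$.

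4. For $i=1,2$, the registry computes
$$
W^{(i)}_{aj}=\epsilon e^{-t_i}M_{1-a,j}\,\frac{f_{t_i}(M_{aj}+1)}{M_{aj}+1}.
$$
It rounds each value, independently and without bias, to a neighboring integer $\widehat W^{(i)}_{aj}$. An integer $q$ is coded by a sign bit and a unary string, using $|q|+2$ bits.

5. The seed selects cells through independent indicators $I_j$ with mean $\vartheta=c_1k/d$.
   - In a release, the registry sends the four integers of each selected cell.
   - In a dialogue, the analyst first reports which selected cells are occupied in its prefix. It uses the Shannon code for independent Bernoulli variables with mean $n/\{2(n+d)\}$. The registry then sends the integers for those cells only.

   Transmission is cut after $B$ bits.

6. If transmission is cut before completion, the analyst outputs the clipped $T_1-T_0$. Otherwise it outputs the clipped $(T_1+\Delta_1)-(T_0+\Delta_0)$, where
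$$
\Delta_a=\sum_j\frac{I_j}\vartheta\,\frac{Z_{aj}}{u\epsilon}\Big(e^{t_1}\widehat W^{(1)}_{aj}-e^{t_2}\widehat W^{(2)}_{aj}\Big).
$$

Unoccupied cells contribute zero to $\Delta_a$, so both modes compute the same statistic.

The protocol divides the work by arm mass. The analyst handles masses above about $1/(nL)$. The message corrects the band from $1/(m\Lambda)$ to $1/(nL)$, on a random subset of cells. Smaller masses remain as bias.

## 6 Consistency and the value of bits

**Theorem 2 (Resource criteria).** Fix either mode, with its price $h$ and risk $R$, and consider any sequence of allowed indices.

1. $R\to0$ if and only if
$$
S\to\infty,\qquad d=o\{S(\ell+B/h)\},\qquad z\to0 .
$$
2. Suppose $S\to\infty$ and $d/(\sqrt S\,\ell)\to\infty$. Then $R=O(1/S)$ if and only if
$$
\frac{d^2}{d+S\log(e+S/d)}=O(B/h)\qquad\text{and}\qquad z=O(S^{-1/2}).
$$

The conditions on $z$ hold automatically when $m=\infty$. By (1), the hypothesis of part 2 describes the range in which complete records alone miss the order $1/S$ by a diverging factor.

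### 6.1 Three illustrative sequences

Take $\epsilon=1/4$ and $n\to\infty$.

1. **A proportional alphabet.** Let $d=n$, $m=\infty$, and $1\le B\le n$. In both modes,
$$
R\asymp\frac1{L(L+B)},\qquad L\asymp\log(e+n/B).
$$
The first $\log n$ bits give no gain in order. With $\sqrt n$ bits the risk has order $1/(\sqrt n\log n)$. The order $1/n$ needs a constant number of bits per cell.

2. **A sparse alphabet.** Let $d=n^2$ and $m=\infty$. Then
$$
R_\to\asymp\frac1n+\min\Big\{1,\frac nB\Big\},\qquad R_\leftrightarrow\asymp\frac1n+\min\Big\{1,\frac{\log n}B\Big\}.
$$

3. **Compression costs records.** Let $d=n^2$, and allow a release of $\lceil n\log n\rceil$ bits. Then $G\asymp\log n$ and $\Lambda\asymp\log\log n$. Consistency holds exactly when $m\log\log n/n^2\to\infty$.

## 7 Discussion and limitations

The identity $(d/k)\,G=xS$ describes the split. When $G\ge1$, it gives $L+\Lambda\asymp\log(e+xS)$. A short message makes the correction noisy, so the analyst can tolerate more variance in its own bias reduction. The same short message leaves fewer outcomes over which to average the registry's estimation noise, so the registry must use milder bias reduction. As $B$ grows, the logarithm moves from the analyst's records to the pooled records.

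### 7.1 Limitations and future work

The constants are not calibrated for practice. The results assume a shared seed, a public overlap floor, binary outcomes, and a common population. They are worst-case over covariate distributions. A bit budget limits the size of a disclosure, but it is not a privacy guarantee. Exact constants and adaptation to unknown overlap under a bit budget are not addressed.

# Appendices

## A Protocol risk bounds

In this appendix the prefixes are untruncated, so the counts are independent Poisson variables across atoms and parties. Appendix C accounts for truncation. Null cells contribute nothing to the estimates.

For a fixed arm and an occupied cell, write $s=s_{aj}$, $s'=s_{1-a,j}$, and $\mu=\mu_{aj}$. Overlap gives $s'\le s/\epsilon$, and $\sum_js'\le1$. Hence, for every $q>0$,

$$
\sum_j\frac{s'}{1+qs}\le\min\Big\{1,\frac d{q\epsilon}\Big\}.\tag{2}
$$

For $q=uL/8$, the right side is at most $32x$.

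**Lemma 1 (Kernel).** If $t>0$ and $K\sim\mathrm{Poi}(\kappa)$, then $f_t(0)=1$, $|f_t|\le e^t$, and

$$
Ef_t(K)=\Phi(t\kappa),\qquad \|f_t(K)\|_2\lesssim\frac{e^{2t}}{(1+t\kappa)^2},\qquad |\Phi(y)|\lesssim\frac1{(1+y)^2}.
$$

*Proof.*

1. Let $\zeta\sim N(0,\frac12)$. Both $\Gamma_K$ and $(\sqrt\kappa+\zeta)^2$ have Laplace transform $(1+\lambda)^{-1/2}e^{-\kappa\lambda/(1+\lambda)}$. Since $\Psi_t$ is even, $f_t(K)$ is a conditional expectation of a variable distributed as $\Psi_t(\sqrt{t\kappa}+\sqrt t\zeta)$.

2. We have $E\cos\{2\xi(y+\sqrt t\zeta)\}=e^{-t\xi^2}\cos(2\xi y)$. This gives the mean, and the case $\kappa=0$ gives $f_t(0)=1$. Also $|\Psi_t|\le e^t$.

3. Four integrations by parts give $|\Psi_t(y)|\lesssim(1+t)^4e^t(1+y^2)^{-2}$. At $t=0$ this bounds $\Phi$. Jensen's inequality and $1+y^2\le2\{1+(y+y')^2\}(1+y'^2)$ then give $\|f_t(K)\|_2\lesssim(1+t)^6e^t(1+t\kappa)^{-2}$. ∎

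**Lemma 2 (The analyst's estimate).** For any $k\in[1,d]$, with the corresponding $L$, $x$, and $t_0=L/8$,

$$
ET_a-\psi_a=-\sum_j\mu s'\Phi(t_0us),\qquad |ET_a-\psi_a|\lesssim x,\qquad \operatorname{Var}T_a\lesssim\frac1S+\sqrt{\frac dk}\,\frac xS .
$$

*Proof.*

1. Write $K=K_{aj}$, $K'=K_{1-a,j}$, and $\bar Y=Z_{aj}/K$. Since $f_{t_0}(0)=1$, we have $E[\bar Y\{1-f_{t_0}(K)\}]=\mu\{1-\Phi(t_0us)\}$. The count $K'$ is independent of this factor. This gives the bias formula, and (2) bounds it.

2. The sum of the terms $Z_{aj}/u$ has variance at most $1/u$. Also $E(\bar Y-\mu)^2\le E(K+1)^{-1}\le1/(us)$, so
$$
\operatorname{Var}(K'\bar Y/u)\le\frac{s'}u+\frac{s'^2}{us}\le\frac{s'}{u\epsilon}.
$$
These bounds sum to at most $2/S$.

3. The remaining term $K'\bar Yf_{t_0}(K)/u$ has second moment at most $s'(s'+1/u)\|f_{t_0}(K)\|_2^2$. Since $t_0\ge1/8$, we have $s'+1/u\le8(1+t_0us)/(u\epsilon)$. By Lemma 1 and (2), these second moments sum to $O(e^{4t_0}x/S)$. Finally, $e^{4t_0}=(e+d/k)^{1/2}$. ∎

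**Lemma 3 (The correction).** Suppose the protocol communicates, and put $y=d/(m\epsilon\Lambda)$. Then

$$
|E(T_a+\Delta_a)-\psi_a|\lesssim y,\qquad \operatorname{Var}\Delta_a\lesssim x^2/G+y^2 .
$$

*Proof.*

1. Fix $i$. Write $t=t_i$, $W=W^{(i)}_{aj}$, $M=M_{aj}$, $\kappa=vs$, and $\kappa'=vs'$, so that $\epsilon\kappa'\le\kappa$. The Poisson identity $\kappa E[F(M+1)/(M+1)]=E[F(M);M\ge1]$ gives
$$
EW=\epsilon e^{-t}\frac{s'}s\{\Phi(t\kappa)-e^{-\kappa}\},\qquad E|W|\le\epsilon e^{-t}\frac{s'}s\|f_t(M)\|_2 .
$$
Since $t_1v=t_0u$, we get $E\Delta_a=\sum_j\mu s'\{\Phi(t_0us)-\Phi(t_2vs)\}$. The combined bias is $-\sum_j\mu s'\Phi(t_2vs)$, which is $O(y)$ by (2).

2. Use $\epsilon^2\kappa'(\kappa'+1)\le\epsilon\kappa'(\kappa+1)$, the bound $|f_t|\le e^t$, and the same identity. This gives
$$
EW^2\le\epsilon e^{-t}\frac{s'}s(\kappa+1)\,E\Big[\frac{|f_t(M)|}M;M\ge1\Big].
$$
For $M\ge1$ we have $M^{-2}\le6/\{(M+1)(M+2)\}$, so $E[M^{-2};M\ge1]\le\min\{1,6/\kappa^2\}$. Unbiased rounding adds at most $|W|$ to the conditional second moment. Cauchy–Schwarz and Lemma 1 therefore give
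$$
E\widehat W^2\lesssim\epsilon e^{t}\frac{s'}s(1+t\kappa)^{-2}.
$$

3. We have $EZ_{aj}^2\le us(1+us)$ and $t_2v\ge t_1v\ge u/8$. Independence across cells, the bound (2), and the identity $d/(kS)=x/G$ yield
$$
\operatorname{Var}\Delta_a\lesssim\frac1{\vartheta u\epsilon}\sum_{i=1}^2e^{3t_i}\sum_j\frac{s'}{1+t_ivs}\lesssim\frac{e^{3t_1}x^2+e^{3t_2}xy}G .
$$

4. The second term is at most $x^2/G+(e+G)^{3/4}y^2/G\lesssim x^2/G+y^2$. If $t_1\le1$, the first term is $O(x^2/G)$. If $t_1>1$, then $m<nL$, so $x\le\Lambda y$. Since $t_1\le t_2$, the first term is then at most $(e+G)^{3/8}\Lambda^2y^2/G\lesssim y^2$. ∎

**Lemma 4 (Message length).** For suitable numerical $c_1$ and $G_0$, a communicating protocol is cut before completion with probability $O(1/G)$.

*Proof.*

1. Put $b=1/2$ for a release and $b=n/\{2(n+d)\}$ for a dialogue. In both cases $h\asymp b\log(1/b)$. Since $w\ge1+d/n$, we also have $G\le2kb$.

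2. We have $|W|\le\epsilon M_{1-a,j}/(M_{aj}+1)$, so $EW^2\le\kappa(\kappa+1)E(M+1)^{-2}\le3$. The code length $\lambda_j$ of the four integers in cell $j$ therefore has bounded second moment.

3. The uncut transcript has length at most $1+\sum_jI_j\xi_j$. For a release, $\xi_j=\lambda_j$. For a dialogue,
$$\xi_j=O_j\{\log_2(1/b)+\lambda_j\}+2b,$$
where $O_j$ indicates occupancy. Here $O_j$ is independent of $\lambda_j$, and $\sum_jEO_j\le\min\{d,n\}\le4db$. In both cases the terms $I_j\xi_j$ are independent, and
$$
E\sum_jI_j\xi_j\lesssim c_1kb\log(1/b),\qquad\operatorname{Var}\sum_jI_j\xi_j\lesssim kb\log^2(1/b).
$$

4. Since $k\ge G\ge2$, we have $B\ge hk/2\gtrsim kb\log(1/b)\gtrsim G$. Choose $G_0$ so that $B\ge4$, and choose $c_1$ so that the mean above is at most $B/4$. Chebyshev's inequality bounds the probability of a cut by $O(1/(kb))=O(1/G)$. ∎

## B Testing and information lower bounds

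### B.1 A sign hidden at every count

**Lemma 5 (Oscillating prior).** There are numerical $c_*,C_*>0$ with the following property. For each $\kappa\in(0,1/16]$, there is a random pair $(T,\sigma)\in[0,\infty)\times[-1,1]$ such that

$$
ET\le C_*,\qquad E\sigma=0,\qquad E\frac\sigma{1+T}=c_* .
$$

Moreover, if $J_\lambda$ is $\mathrm{Poi}(\lambda T)$ given $(T,\sigma)$, then

$$
E\big|E[\sigma\mid J_\lambda]\big|\le C_*e^{-1/(32\lambda)}\quad(0<\lambda\le1/16),\qquad \big|E[\sigma\mid J_\kappa]\big|\le C_*e^{-1/(32\kappa)}\ \text{ a.s.}
$$

*Proof.*

1. Let $\nu(\xi)=c_\nu\{\sin(\xi/8)/\xi\}^4$ be a probability density. For $\lambda\le1/16$, put $y=1/(8\lambda)\ge2$. Let $\eta_\lambda$ be the image of the measure $(\xi^2+y^2)^{-2}d\xi$ under $\xi\mapsto\xi^2+y^2$. Its mass is $\pi/(2y^3)<1$, and its first moment is $\pi/y$.

2. With probability $1/2$, draw $\xi\sim\nu$ and set $(T,\sigma)=(\xi^2,\cos\xi)$. Otherwise set $\sigma=0$ and draw $T$ from $\eta_\kappa$, placing the missing mass at zero. Then $ET$ is bounded.

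3. The density $\nu$ is a positive multiple of the characteristic function of $\Xi$, a sum of four independent uniform variables on $[-1/8,1/8]$. Its Fourier transform therefore vanishes at one, so $E\sigma=0$. Also $E[\sigma/(1+T)]$ is a positive multiple of $Ee^{-|1+\Xi|}$, and it does not depend on $\kappa$.

4. Let $P_l(t)=e^{-\lambda t}(\lambda t)^l/l!$. Shifting the contour of an entire integrand with Gaussian decay gives
$$
2E[\sigma;J_\lambda=l]=\int\nu(\xi)e^{i\xi}P_l(\xi^2)\,d\xi=\int\nu(\xi+iy)\,e^{i\xi-y}P_l((\xi+iy)^2)\,d\xi .
$$
On the shifted line,
$$
|\nu(\xi+iy)|\le c_\nu e^{y/2}(\xi^2+y^2)^{-2},\qquad |P_l((\xi+iy)^2)|=e^{2\lambda y^2}P_l(\xi^2+y^2).
$$
Since $2\lambda y^2-y/2=-1/(32\lambda)$, it follows that
$$
2\,|E[\sigma;J_\lambda=l]|\le c_\nu e^{-1/(32\lambda)}\int P_l\,d\eta_\lambda .
$$
Summing over $l$ gives the first bound. For $\lambda=\kappa$, the integral is at most $2\Pr(J_\kappa=l)$, which gives the second. ∎

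### B.2 Detecting correlation among decoys

Notation in this subsection is local. For $0\le\beta\le1$, let $\pi_\beta$ put mass $1-\beta$ at $0$ and mass $\beta/2$ at each of $\pm1$. Define a triple $(\mathsf D,\mathsf X,\mathsf Y)$ as follows.

- $\mathsf D$ is a fair bit.
- Given $\mathsf D=0$, we have $\mathsf X=0$ and $\mathsf Y\sim\pi_\beta$.
- Given $\mathsf D=1$, the pair $(\mathsf X,\mathsf Y)$ has mass function $\frac13\pi_\rho(y)(1+\gamma xy)$ on $\{-1,0,1\}^2$.

Take $d'$ independent copies. The registry receives the vector $\mathsf X$ and the analyst receives the vector $\mathsf Y$. Neither sees $\mathsf D$.

**Lemma 6 (Information inequality).** Let $0<\rho\le\beta\le2^{-15}$ and $|\gamma|\le1/2$. For a deterministic $B$-bit protocol with transcript $\Pi$, let $P^\gamma$ be the law of $(\Pi,\mathsf Y)$. Then

$$
D(P^\gamma\|P^0)\lesssim\gamma^2\rho\min\Big\{d',\frac B{\beta\log(1/\beta)}\Big\}.
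$$

For a release, the bound improves to $\gamma^2\rho\min\{d',B\}$.

*Proof.*

1. *Reduction to an information difference.* We use a known inequality [Hadar et al., 2019; Liu, 2021, Lemma 1]. For any input law and any protocol, compare the law of $(\Pi,\mathsf Y)$ with its law under independent inputs having the same marginals. The divergence of the first from the second is at most $I(\mathsf X;\mathsf Y)-I(\mathsf X;\mathsf Y\mid\Pi)$.

   Given $\mathsf D$, the product of the marginals is the law with $\gamma=0$. Therefore
$$
D(P^\gamma\|P^0)\le I(\mathsf X;\mathsf Y\mid\mathsf D)-I(\mathsf X;\mathsf Y\mid\Pi,\mathsf D).
$$
Bounding mutual information by chi-square divergence shows that the first term is at most $d'\gamma^2\rho$.

2. *Reduction to one coordinate.* Put $\Pi_j=(\Pi,\mathsf X_{<j},\mathsf Y_{>j},\mathsf D_{-j})$. By the chain rule, the difference in step 1 is at most $\sum_jg_j$, where
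$$
g_j=I(\mathsf X_j;\mathsf Y_j\mid\mathsf D_j)-I(\mathsf X_j;\mathsf Y_j\mid\Pi_j,\mathsf D_j).
$$
Independence of the coordinates gives $I(\Pi_j;\mathsf X_j\mid\mathsf Y_j,\mathsf D_j)\le I(\Pi;\mathsf X_j\mid\mathsf X_{<j},\mathsf Y,\mathsf D)$. These terms sum to at most $B\log2$, and the same holds with the parties exchanged. Hence the costs
$$
c_j=I(\Pi_j;\mathsf X_j\mid\mathsf Y_j=0,\mathsf D_j=1)+I(\Pi_j;\mathsf Y_j\mid\mathsf D_j=0)
$$
satisfy $\sum_jc_j\lesssim B$.

   Each transcript corresponds to a rectangle of inputs. Also, $\mathsf X_{>j}$ and $\mathsf Y_{<j}$ are independent given $(\mathsf X_{<j},\mathsf Y_{>j},\mathsf D_{-j})$. Thus each value $\omega$ of $\Pi_j$ has conditional probability of the form $a_xb_y$ given $(\mathsf X_j,\mathsf Y_j)=(x,y)$, whatever the value of $\mathsf D_j$. We suppress the index $\omega$ and discard values with $a\equiv0$ or $b\equiv0$. For every $x,y$,
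$$
\sum_\omega a_xb_y=1.\tag{3}
$$
In a release we may take $b\equiv1$.

3. *A quadratic bound on $g_j$.* Put
$$
\bar a=\tfrac13\sum_xa_x,\qquad b_*=\tfrac12(b_1+b_{-1}),\qquad\bar b=(1-\rho)b_0+\rho b_* .
$$
Let $E_\omega$ denote expectation under the product law with marginals $a_x/(3\bar a)$ and $\pi_\rho(y)b_y/\bar b$. Let $\bar x,\bar y$ be its means. Only $\mathsf D_j=1$ contributes to $g_j$, and expanding the mutual informations gives
$$
2g_j=\sum_\omega\bar a\bar b\,E_\omega\Big[(1+\gamma xy)\log\frac{(1+\gamma x\bar y)(1+\gamma\bar xy)}{1+\gamma\bar x\bar y}\Big].
$$
Apply $\log(1+q)\le q$ to the numerator and $(1+q)\log(1+q)\ge q$ to the denominator. The expectation is then at most
$$\gamma\bar x\bar y+\gamma^2(\bar y^2E_\omega x^2+\bar x^2E_\omega y^2).$$
By (3), $\sum_\omega\bar a\bar b\,\bar x\bar y=0$, so the linear term cancels. Therefore
$$
g_j\le\gamma^2\sum_\omega\Gamma_\omega,\qquad\Gamma_\omega=\bar a\bar b\,\bar y^2+\rho\,\bar ab_*\bar x^2 .
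$$
Write $\delta_a=\max a-\min a$ and $\delta_b=\max b-\min b$. The definitions give
$$
\Gamma_\omega\le2\rho\,\bar ab_*,\qquad\Gamma_\omega\le\rho^2\,\frac{\bar a\delta_b^2}{b_0}+\rho\,\frac{b_*\delta_a^2}{\bar a}\quad(b_0>0).\tag{4}
$$

4. *The costs.* Put $A_\omega=b_0\delta_a^2/\bar a$. Pinsker's inequality for the posterior $a_x/(3\bar a)$ gives $\sum_\omega A_\omega\le18c_j$. For a release, $\delta_b=0$, so (4) gives $g_j\lesssim\gamma^2\rho c_j$. Summing over $j$ proves the release bound.

   For a dialogue, put $\tilde b=(1-\beta)b_0+\beta b_*$ and $\varphi(q)=q\log q-q+1$. The second term of $c_j$ equals $\sum_\omega B_\omega$, where
$$
B_\omega=a_0\tilde b\sum_y\pi_\beta(y)\varphi(b_y/\tilde b)\ge\frac{\beta a_0}4\max_{y,y'}\big(\sqrt{b_y}-\sqrt{b_{y'}}\big)^2 .
$$
The inequality uses $\varphi(q)\ge(\sqrt q-1)^2$. Set $M=\beta^{-1/3}\ge32$. Call $\omega$ *moderate* if $b_*\le Mb_0$, and *extreme* otherwise.

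5. *Moderate values.* Here every $b_y\le2Mb_0$, so $a_0\delta_b^2/b_0\le32MB_\omega/\beta$. We also have $\bar a\le2a_0+4\delta_a^2/\bar a$, because $a_0<\bar a/2$ forces $\delta_a>\bar a/2$. Thus
$$
\sum_{\rm mod}\frac{\bar a\delta_b^2}{b_0}\le\sum_\omega\Big(\frac{64M}\beta B_\omega+16M^2A_\omega\Big)\lesssim\beta^{-4/3}c_j .
$$
By (4) with $\rho\le\beta$, and by Cauchy–Schwarz,
$$
\sum_{\rm mod}\Gamma_\omega\lesssim\rho\beta^{-1/3}c_j,\qquad\sum_{\rm mod}\delta_a\delta_b\lesssim\beta^{-2/3}c_j .
$$

6. *Extreme values.* Here $b_*/\tilde b\ge M/2$. Convexity of $\varphi$ gives
$$
B_\omega\ge\beta a_0b_*\{\log(M/2)-1\}\ge\tfrac16\beta\log(1/\beta)\,a_0b_* .
$$
By (3), $\sum_\omega(\bar a-a_0)(b_*-b_0)=0$. On extreme values, $b_*/2\le b_*-b_0\le b_*$. Hence
$$
\frac12\sum_{\rm ext}\bar ab_*\le\sum_{\rm ext}a_0b_*+\sum_{\rm mod}\delta_a\delta_b\lesssim\frac{c_j}{\beta\log(1/\beta)} .
$$
Combining this with (4) and step 5 gives $g_j\lesssim\gamma^2\rho c_j/\{\beta\log(1/\beta)\}$. Summing over $j$ completes the proof. ∎

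### B.3 Testing priors

**Lemma 7 (Testing bound).** Fix either mode and put $\gamma=\frac12(1+G)^{-1/2}$. There are numerical constants $C_0,C_1$ for which the following holds. Consider either tuning:

- **(I)** $m=\infty$, $\alpha^{-1}=C_0nw$, and $\delta=\gamma/2$.
- **(II)** $m<\infty$, $\alpha^{-1}=C_0(nw+N\Lambda)$, and $\delta=1/2$.

If $d\delta^2\ge C_1$, then $R\gtrsim(\delta d\alpha/\epsilon)^2$.

*Proof.* Put $\beta=2^{-15}n/(n+d)$ and $\rho=1-e^{-n\alpha}$. Then $\beta\log(1/\beta)\asymp h_\leftrightarrow$. Take $C_0\ge2^{15}$. Since $w\ge1+d/n$,

$$\rho\le n\alpha\le1/(C_0w)\le\beta.$$

Use Lemma 5 with $\kappa=1/16$ in (I) and with $\kappa=2N\alpha$ in (II).

1. *Tables.* Fix a hypothesis $\theta\in\{\pm1\}$. Independently for each cell $j<d$, draw $(T,\sigma)$ and a sign $g$ with $E[g\mid T,\sigma]=\theta\delta\sigma$. Independently, call the cell *active* with probability $1/5$ and a *decoy* otherwise. Its raw masses on the four atoms $(a,y)$ are the sum of three parts.
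   - The *background* is $\alpha T/2$ on every atom.
   - The *offset* is $\alpha(1-\epsilon)/(2\epsilon)$ on each control atom.
   - The *marker* is $\alpha$ on the atom $(1,(1+g)/2)$ in an active cell, and $\beta/n$ on every atom in a decoy.

   Cell $d$ has raw mass $50$ on each atom. Dividing by the total raw mass $Q\ge200$ gives a law $P$.

   An active cell has control-to-treated ratio $\{(1-\epsilon)/\epsilon+T\}/(1+T)$. A decoy has raw treated mass at least $2\alpha$, so its ratio lies between $1$ and $1+(1-\epsilon)/(2\epsilon)$. Both ratios lie in $[1,(1-\epsilon)/\epsilon]$. Hence $P\in\mathcal M_{d,\epsilon}$.

2. *Separation.* Only active cells contribute to $Q\tau(P)$. Each contributes
$$
\frac{\alpha g}2\Big(2+\frac{1/\epsilon-2}{1+T}\Big).
$$
The contributions of the $d-1$ cells are independent and bounded by $\alpha/(2\epsilon)$. By Lemma 5, $\theta$ times their common mean is at least $c_*\delta\alpha/(20\epsilon)$. Also $EQ\lesssim1$, because $d\alpha/\epsilon\le1$ and $d\beta/n\le1$. For large $C_1$ and a numerical $c>0$, the Chebyshev and Markov inequalities give
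$$
\Pr{}_\theta\{\theta\,\tau(P)\ge c\,\delta d\alpha/\epsilon\}\ge9/10.\tag{5}
$$

3. *Poisson inputs.* Give the analyst independent Poisson counts with means $n$ times the raw masses. In (II), give the registry independent counts with means $m$ times the raw marginal masses. In (I), give it the marginal table.

   A party holding counts orders its records at random and keeps the first $n$ or $m$. It uses a fixed dummy sample if it has too few. Since $Q\ge200$, Chebyshev's inequality bounds each shortage probability by $0.006$. Given $P$, these inputs are therefore within total variation $0.012$ of those in Section 3.

4. *Cell summaries.* Let $J\sim\mathrm{Poi}(2n\alpha T)$ be the analyst's background count. Let $J'$ be the registry's background count in (II), and let $J'=T$ in (I). Write $\mathbb P$ for the law of $(J,J')$, and put
$$
\hat\sigma=E[\sigma\mid J,J'],\qquad\hat\sigma_0=E[\sigma\mid J].
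$$
The registry's input can be generated from the cell types and the values $J'$. The analyst's input can be generated from the values $J$ and its marker records. Neither step uses $\theta$.

   In an active cell, set $\mathsf Y=g$ if the analyst has a marker record, and $\mathsf Y=0$ otherwise. Then $(J,J',\mathsf Y)$ has law
$$
\mathbb P(dj,dj')\,\pi_\rho(y)\,(1+\theta\delta y\hat\sigma).\tag{6}
$$
Given this triple, the marker records have a law $F_y$. The law $F_0$ gives no records. The law $F_{\pm1}$ gives a zero-truncated $\mathrm{Poi}(n\alpha)$ number of treated records with outcome $(1\pm1)/2$.

   In a decoy, the marker records are independent of $(J,J')$. With $\beta'=(3\beta+\rho)/4$, their law can be written as
$$
\tfrac12\sum_y\pi_{\beta'}(y)F_y+\tfrac12F'\tag{7}
$$
for some probability law $F'$. To see this, note that the empty configuration has probability $e^{-4\beta}\ge1/2$. A configuration consisting of $l\ge1$ treated records with one prescribed outcome has probability $e^{-4\beta}\beta^l/l!$. The first term of (7) gives it at most $\beta^l/(4\,l!)$.

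5. *Two estimates.* For large $C_0$,
$$
|\hat\sigma-\hat\sigma_0|\le\gamma/\delta,\qquad d\rho\delta^2E\hat\sigma_0^2\le C_*/C_0.\tag{8}
$$
In (I), the first bound holds because $\gamma/\delta=2$. In (II), $\hat\sigma$ depends only on $J+J'\sim\mathrm{Poi}(\kappa T)$. Lemma 5 then gives $|\hat\sigma|\le C_*e^{-C_0\Lambda/64}\le\gamma$, and hence also $|\hat\sigma_0|\le\gamma$.

   For the second bound, use $d/w=Gd/k\le Ge^L$ and Lemma 5 with $\lambda=2n\alpha$. The left side is at most
$$(C_*/C_0)\,\delta^2G\,e^{L-1/(64n\alpha)}.$$
In (I), $\delta^2G\le1$ and $1/(n\alpha)\ge C_0L$. In (II), $G\le e^\Lambda$ and $1/(n\alpha)\ge C_0(L+\Lambda)$. Both cases give (8).

6. *Simulation.* Give the parties $d-1$ copies of the source in Section B.2, with correlation $\theta\gamma$. For each cell, the seed draws $J$ from its marginal law and independently declares the cell *exposed* with probability $2/5$.

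   An exposed cell is a decoy, with $J'\sim\mathbb P(\cdot\mid J)$ and marker law $F'$. In any other cell, the analyst draws its marker records from $F_{\mathsf Y}$. The registry declares the cell active exactly when $\mathsf X\ne0$, and draws $J'$ from
$$
\mathbb P(dj'\mid J)\,\{1+(\delta/\gamma)\,\mathsf X\,(\hat\sigma-\hat\sigma_0)\}.
$$
By (8), this is a probability law.

   A simulated cell is active with probability $\frac35\cdot\frac13=\frac15$. Given $\mathsf X=0$, we have $\mathsf Y\sim\pi_{\beta'}$, so by (7) the decoys have exactly the correct law. Active cells have the law (6) with $\hat\sigma-\hat\sigma_0$ in place of $\hat\sigma$.

   Since $\delta\le1/2$, the chi-square divergence of a simulated cell from a true cell is at most $2\rho\delta^2E\hat\sigma_0^2$. By (8) and Pinsker's inequality, the simulated and true inputs are within total variation $O(C_0^{-1/2})$.

7. *Testing.* Run any admissible protocol on the simulated inputs. Given all seeds, this is a deterministic $B$-bit protocol on $(\mathsf X,\mathsf Y)$, of the same mode. Its output is a function of $(\Pi,\mathsf Y)$. By Lemma 6, for each $\theta$, the output law has divergence
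$$
O(\gamma^2\rho k)=O(\gamma^2G/C_0)=O(1/C_0)
$$
from one common law.

   Combining this with steps 3 and 6, we may fix $C_0$ so that the laws of $\hat\tau$ under the two priors are within total variation $1/5$. Then $\Pr_+(\hat\tau\le0)+\Pr_-(\hat\tau>0)\ge4/5$. By (5), the two Bayes risks sum to at least $\frac35(c\,\delta d\alpha/\epsilon)^2$. ∎

## C Proofs of the main results

**Proof of Theorem 1.**

1. *Truncation.* Clipped estimates have loss at most $4$, so it suffices to prove the upper bound without the cap. We may assume $m<\infty$. By Chebyshev's inequality, the analyst's prefix exceeds its sample with probability at most $2/n$. The same holds for the registry whenever the protocol communicates, since then $m\ge n$. Passing to untruncated prefixes therefore changes the risk by $O(1/n)$.

2. *The silent branch.* Put $x_*=d/\{S\log(e+d)+d\}\le x$. Lemma 2 with $k=1$ bounds the risk by a multiple of $1/S+x_*^2+\sqrt d\,x_*/S$. If $d\le S\log(e+d)$, then $\sqrt d/S\lesssim x_*$. Otherwise $x_*\ge1/2$, and clipping bounds the risk by $16x_*^2$. In both cases the risk is $O(1/S+x_*^2)$.

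   If $G<G_0$, then $x_*^2\lesssim x^2/(1+G)$. If $m<n$ or $m\Lambda<nL$, then $nL+N\Lambda\le3n\log(e+d)$, so $x_*\le3z$.

3. *The communicating branch.* Write $T=T_1-T_0$ and $\Delta=\Delta_1-\Delta_0$. The risk is at most
$$
E(T+\Delta-\tau)^2+2\operatorname{Var}T+2(ET-\tau)^2\Pr(\text{cut}).
$$
We have $\sqrt{d/k}\,x/S\le x^2/G$. Lemmas 2–4 therefore bound the risk by a multiple of $1/S+x^2/G+y^2$. In this branch $nL+N\Lambda\le3m\Lambda$, so $y\le3z$. This proves the upper bound.

4. *The outcome floor.* We use the two-point argument of [S, Theorem 2]. Take one occupied cell with propensity $\epsilon$, control mean $1/2$, and treated mean $1/2\pm\eta$, where $\eta=1/(16\sqrt{\max\{1,S\}})$. The registry's input has the same law under both signs. The complete samples have divergence at most $16S\eta^2\le1/16$. Hence $R\gtrsim\min\{1,1/S\}$.

5. *The message term.* Tuning (I) has $\delta d\alpha/\epsilon=\gamma x/(2C_0)$. If $d\delta^2\ge C_1$, Lemma 7 and monotonicity in $m$ give $R\gtrsim x^2/(1+G)$. Otherwise $1+G\gtrsim d$, so $x^2/(1+G)\lesssim x/d\le\min\{1,1/S\}$, and step 4 applies.

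6. *The record term.* For $m<\infty$, tuning (II) has $\delta d\alpha/\epsilon=z/\{2C_0(1+z)\}$. If $d\ge4C_1$, Lemma 7 gives $R\gtrsim\min\{1,z^2\}$. Otherwise $z\le d/S\lesssim1/S$, and step 4 again applies.

   The largest of the bounds in steps 4–6 is comparable to $r$. ∎

**Proof of Proposition 1.**

1. If $B\ge hd$, then $k=d$, $L\asymp1$, and $G\asymp\min\{d,S\}$. Also $x^2/G=x/S\le1/S$. If $d\ge\sqrt S$, then $\Lambda\asymp\ell$, so $z\asymp d/(N\epsilon\ell)$. If $d<\sqrt S$, both $z^2$ and the last term in (1) are at most $1/S$.

2. If $d\le n$, then $h_\leftrightarrow\in[\log2,1]$. Changing $k$ by a bounded factor changes each of $L,w,G,\Lambda,x,z$ by a bounded factor. ∎

**Proof of Theorem 2.** By Theorem 1, only the term $x^2/(1+G)$ needs to be interpreted.

1. Put $\omega=d/\{S(w+k)\}\le x\le1$. Then $x^2/(1+G)=x\omega$ lies between $\omega^2$ and $\omega$. It therefore vanishes exactly when $S(L+k)/d\to\infty$. We have $L+k\asymp\log(e+d)+k$, because $L\le\log(e+d)\le L+\log k$.

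   Assume $S\to\infty$. The cap $k\le d$ is immaterial, since $Sk/d=S$ at the cap. We may also replace $\log(e+d)$ by $\ell$. The two are comparable for $\sqrt S\le d\le S^2$. After multiplication by $S/d$, both diverge for $d<\sqrt S$ and both vanish for $d>S^2$. This proves part 1.

2. The term is $O(1/S)$ exactly when $d^2/S=O(w(w+k))$. The hypotheses of part 2 give $w=o(d/\sqrt S)$, so this is equivalent to $d^2/S=O(wk)$. Put $a=d/S$ and
$$
F(\eta)=\eta\{a+\log(e+1/\eta)\},\qquad\eta_*=\frac a{a+\log(e+1/a)} .
$$
The condition becomes $a=O(F(k/d))$.

   The function $F$ is increasing. Considering $a\ge1$ and $a<1$ separately shows that $F(\eta_*)\asymp a$. For $0<c\le1$,
$$
cF(\eta)\le F(c\eta)\le c\{1+\log(1/c)\}F(\eta).
$$
The condition is therefore equivalent to $d\eta_*=O(k)$. Finally, $d\eta_*=d^2/\{d+S\log(e+S/d)\}$ is at most $d$ and tends to infinity. Hence $d\eta_*=O(k)$ exactly when $d\eta_*=O(B/h)$. ∎

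## References

- [S] The source manuscript, on overlap-uniform minimax estimation of a treatment contrast from complete and auxiliary treatment–covariate records.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- I. Diakonikolas, D. M. Kane, J. C. H. Lee, T. Pittas, D. P. Woodruff, and S. Zhou. On fine-grained distinct element estimation. arXiv:2506.22608, 2025.
- P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
- U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.
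- J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- J. Liu. A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211, 2021.
- C. Ma, B. Zhu, J. Jiao, and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022.
- A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.*, 2011.
- A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
- L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.
- J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.
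- D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. *STOC*, 2012.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
- Y. Zhang, J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.
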